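# Reduced-order observers for reconstructible Boolean control networks under random inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to track the state of a Boolean control network (BCN) with $n$ state nodes and at least one input node. An observer is required to become and remain correct with probability one under uniformly random inputs. We prove that an observer exists iff the BCN is reconstructible in the sense of Zhang, Zhang and Su, and that $n+1$ observer nodes then suffice. If, in addition, some state is reachable from all states, then $n$ nodes suffice, and we determine the minimal number of nodes to within one. In particular, if a controllable and reconstructible BCN has $q$ of its state nodes as outputs, the minimum is $n-q$ or $n-q+1$. Both values occur, so Luenberger's bound $n-q$ for linear systems fails by exactly one node in the worst case. Finally, for $n+1\le r\le 2^{n-14}/n$, the worst-case slowdown caused by using only $r$ nodes is $2^n/r$, up to factors polynomial in $n$.

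## 1. Introduction

An *observer* turns the possibility of determining the state of a system into a device that does so on line. For linear systems, Luenberger's theorem [1] says how large this device must be. An observable system of order $n$ with $q$ independent outputs has an observer of order $n-q$, that is, one memory variable for each unmeasured state variable.

A *Boolean control network* (BCN) is a discrete-time system whose states, inputs and outputs are binary vectors. Zhang, Zhang and Su [2] call a BCN *reconstructible* if it has a *homing* input sequence, whose output response determines the current state. They characterize this property by a weighted pair graph, with fault diagnosis as the motivating application. To find the state, [2, Algorithm 2] updates the set of all candidate states. Stored with one bit per candidate, this set occupies $2^{n-q}$ bits when $q$ of the $n$ nodes are measured.

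Fornasini and Valcher [3] assume the stronger property that all long input sequences are homing. They give one observer that stores the candidate set and another that stores a window of past data. Luenberger-like and reduced-order designs in this algebraic framework are developed in [4, 5], and [6] gives an observer under a graph-theoretic sufficient condition. We know of no earlier result that determines the minimal observer order to within an additive constant for all controllable and reconstructible BCNs.

The aim of this paper is to prove a Boolean counterpart of Luenberger's theorem. The definition in [2] allows input sequences that never reveal the state, so convergence cannot be required for all inputs. We require it for almost all inputs, and obtain the following results.

1. A BCN has an observer iff it is reconstructible, and then it has one with at most $n+1$ nodes (Corollary 3.3).
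2. Let $k$ be the largest number of recurrent states with a common output. Every observer needs $\nu=\lceil\log_2k\rceil$ nodes. If the BCN is reconstructible and some state is reachable from all states, then $\min\{n,\nu+1\}$ nodes suffice (Theorem 4.2). The extra node is sometimes necessary (Example 4.3).
3. Small observers can be exponentially slower than the candidate-set method. We determine the worst-case loss up to a factor $O(n^3)$, for the range of orders stated in the abstract (Corollary 5.2).

Item 2 is the main result. The observer keeps one candidate state and forgets the part of it that the next output will supply. It therefore cannot notice most of its wrong predictions. We show that it is enough to notice at most $k-1$ types of error, which are read off the weighted pair graph, and that each can be repaired with one additional observer state. The resulting observer converges from every initial condition along every input sequence that contains a certain fixed word. Throughout, we count memory nodes and do not restrict the complexity of the update functions.

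The lower bound in item 3 adapts the hidden-coordinate problems of memory-limited learning [7, 8] to a BCN with two input nodes. The information argument is of the kind used in those papers, and we give it in full. Raz's theorem on parity learning [9] is a related result: it gives an exponential slowdown when the memory is a small constant times $n^2$.

The paper is organized as follows. Section 2 introduces the basic notions. Section 3 characterizes the existence of observers. Section 4 contains the main results. Section 5 relates order to convergence time, and Section 6 concludes.

## 2. Preliminaries

We use the following notation.

- $\mathcal D$: the set $\{0,1\}$
- $[i,j]$: the set of integers from $i$ to $j$
- $\mathbb Z_K$: the integers modulo $K$
- $|w|$: the length of a word $w$
- $w|_t$: the prefix of $w$ of length $t$
- $a^j$: the word consisting of $j$ copies of the letter $a$

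### 2.1. Boolean control networks

We consider the BCN
$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t)),\tag{2.1}$$
with $x(t)\in X=\mathcal D^n$, $u(t)\in U=\mathcal D^m$ and $y(t)\in Y=\mathcal D^q$. We always assume $n,m\ge1$, and put $N=2^n$ and $M=2^m$. The state reached from $x$ under an input word $w$ is written $xw$. For $S\subseteq X$, put $Sw=\{xw:x\in S\}$. *Random inputs* are independent and uniformly distributed on $U$.

The state transition graph has the edges $x\to xu$. A *terminal component* is a strongly connected component that no edge leaves. Let $\sigma$ be the number of terminal components. Their union $R$ is the set of *recurrent* states. Put
$$R_y=R\cap h^{-1}(y),\qquad k=\max_y|R_y|,\qquad \nu=\lceil\log_2k\rceil .$$

We have $\sigma=1$ iff some state is reachable from all states. This includes *controllable* BCNs, whose state transition graphs are strongly connected. Under random inputs, a trajectory that starts in a terminal component $C$ almost surely uses every pair $(x,u)\in C\times U$ infinitely often.

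### 2.2. Reconstructibility and weighted pair graphs

**Definition 2.1** ([2]). An input word $w$ is *homing* if $xw=x'w$ whenever $h(x\,w|_t)=h(x'\,w|_t)$ for all $t\in[0,|w|]$. A BCN is *reconstructible* if it has a homing word.

A word that contains a homing word as a factor is homing. Hence a reconstructible BCN has a finite *homing time* $T$, defined as the least $t\ge1$ such that at least half of the words of length $t$ are homing. By considering disjoint blocks of length $T$, we see that the shortest homing prefix of a random input sequence has expected length at most $2T$.

The vertices of the *weighted pair graph* are the unordered pairs $\{x,x'\}$ with $x\ne x'$ and $h(x)=h(x')$. An input $u$ labels an edge from $\{x,x'\}$ to $\{xu,x'u\}$ if the latter is a vertex. Otherwise we say that $u$ *leads out of* the graph. A *complete subgraph* is given by a nonempty set of vertices that every input maps into itself.

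**Proposition 2.2** ([2, Proposition 4.1 and Theorem 4.2]). *A BCN is reconstructible iff its weighted pair graph has no complete subgraph. Equivalently, from every vertex some word leads out of the graph.*

In this case, one can treat the pairs of initial states in turn, appending a shortest word that merges or separates the current pair. This produces a homing word of length at most $N^4$, in time polynomial in $N$ and $M$.

### 2.3. Observers

An *estimator* is a system
$$z(t+1)=g(z(t),u(t),y(t)),\qquad \hat x(t)=e(z(t),y(t))\in X,\tag{2.2}$$
with a finite state set $Z$ and a fixed initial state. Its *order*, or number of nodes, is $\lceil\log_2|Z|\rceil$. Its *convergence time* $\tau$ is the least time from which $\hat x(t)=x(t)$ always holds, with $\tau=\infty$ if there is none. Elements of $X\times Z$ are called *joint states*.

**Definition 2.3.** An estimator is an *observer* if, for every $x(0)$, we have $\tau<\infty$ almost surely under random inputs. A word $W$ is a *locking word* if, from every joint state, the estimate is correct at the end of $W$ and remains correct under all further inputs.

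Almost every input sequence contains any given word. Hence an estimator with a locking word is an observer.

**Lemma 2.4.** *Let $\Delta\subseteq X\times Z$ be closed under all inputs, and suppose that the estimate is correct on $\Delta$. If $\Delta$ is reachable from every joint state, then there is a locking word of length at most $(N|Z|)^2$.*

*Proof.* Start with the empty word and treat the joint states in turn. For each one, append a shortest word that takes its current image into $\Delta$. Each appended word has length less than $N|Z|$, and images already in $\Delta$ stay there. ∎

## 3. Preliminary results: using the input to choose candidate states

### 3.1. Necessary conditions

**Proposition 3.1.** *If a BCN has an observer, then it is reconstructible. Moreover, the range of $e(\cdot,y)$ contains $R_y$ for every $y$, so the order of the observer is at least $\nu$.*

*Proof.* Since $X$ is finite, there are an input sequence and a time $t$ at which the estimate is correct for every initial state. That estimate depends only on the inputs before time $t$ and the outputs up to time $t$. Thus the prefix of length $t$ is homing.

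A trajectory starting at $x\in R_y$ almost surely returns to $x$ after time $\tau$. Hence $x=e(z,y)$ for some $z$. It follows that $|Z|\ge k$. ∎

### 3.2. Observers with few candidates

A familiar way to save memory is to track a few guessed states, and to guess again when all have been refuted. A deterministic estimator can take its guesses from the input.

**Theorem 3.2.** *Consider a reconstructible BCN with homing time $T$, and let $s\le N$ be a power of two. There is an observer of order at most $sn+1$ such that, for every initial state,*
$$\mathbb E\,\tau\le\frac Ns\,(2T+n+1).$$

*Proof.* Put $d=\lceil n/m\rceil$. Partition $X$ into $N/s$ blocks of size $s$. Since $N/s$ divides $M^d$, we can assign a block $B(v)$ to each $v\in U^d$ so that all blocks occur equally often.

The states of the estimator are the input words of length less than $d$ and the nonempty subsets of $X$ with at most $s$ elements. There are fewer than $2M^{d-1}\le N$ states of the first kind and at most $N^s$ of the second kind. This gives the bound on the order. The initial state is the empty word, and the rules are as follows.

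- In a word state, append the current input. If the resulting word $v$ has length $d$, replace it by the set $B(v)v$. The estimate is arbitrary.
- In a set state $S$, form $S'=S\cap h^{-1}(y)$. If $S'$ is nonempty, output one of its elements and move to $S'u$. Otherwise output any state and return to the empty word.

An *attempt* starts whenever the estimator is at the empty word. Consider an attempt starting at time $t$, and condition on the past. The next $d$ inputs form a word $v$ with $x(t)\in B(v)$ with probability $s/N$. In that event the true state belongs to all later sets, and no further attempt starts. Thus the $j$th attempt starts with probability at most $(1-s/N)^{j-1}$.

Let $t'$ be the first time at which the inputs applied since time $t+d$ form a homing word. The conditional expectation of $t'-t$ is at most $d+2T$. If the attempt is still running at time $t'$, then $S'\subseteq\{x(t')\}$ by Definition 2.1. Hence either another attempt starts by time $t'+1$, or the estimate is correct from time $t'$ on. Summing over the attempts gives $\mathbb E\,\tau\le(N/s)(d+2T+1)$. ∎

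**Corollary 3.3.** *A BCN has an observer iff its weighted pair graph has no complete subgraph. In that case it has an observer of order at most $n+1$.*

*Proof.* "only if": Combine Propositions 3.1 and 2.2.

"if": Combine Proposition 2.2 with Theorem 3.2 for $s=1$. ∎

## 4. Main results: reducing the order to the number of unmeasured nodes

### 4.1. How to construct a reduced-order observer

To approach the bound $\nu$, states with different outputs must share observer states. We give each $x\in R$ a *label* $\ell(x)$ such that $x$ can be recovered from $\ell(x)$ and $h(x)$. The observer stores the label of its predicted state.

If the predicted output is wrong, the stored label may be decoded as another wrong state, and the error may circulate forever. Algorithm 1 prevents this by giving private labels to a few states. These are the states at which a wrong prediction first produces a wrong output, when a homing word is applied from a fixed base state.

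**Algorithm 1.** Construction of a reduced-order observer.

*Require:* A reconstructible BCN, distinct inputs $a,b$, and states $x_1,\dots,x_\sigma$, one from each terminal component.

*Ensure:* An estimator $(Z,g,e)$, with arbitrary initial state.

1. Find a homing word $w$ that begins with $b$, by prefixing $b$ to any homing word.
2. Start with $\mathcal P=\emptyset$. For each $i$ and each $x\in R_{h(x_ib)}$, compare the outputs from $x$ and from $x_ib$ under $w$. If they differ, let $t$ be the first time at which they do, and add the ordered pair $(x\,w|_t,\ x_ib\,w|_t)$ to $\mathcal P$.
3. Let $P$ be the set of first entries of the pairs in $\mathcal P$. For each $p\in P$, list the corresponding second entries as $s_{p,1},\dots,s_{p,c_p}$. Put
$$Z=[1,k]\ \cup\ \{\langle p,j\rangle:p\in P,\ j\in[1,c_p]\}.$$
4. Define $\ell:R\to Z$ as follows. Put $\ell(p)=\langle p,1\rangle$ for $p\in P$, and map each set $R_y\setminus P$ injectively into $[1,k]$.
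5. Let $e(z,y)$ be the unique $x\in R_y$ with $\ell(x)=z$, if there is one. Otherwise choose any element of $R_y$, or any element of $R$ if $R_y$ is empty.
6. Define $g(z,u,y)$ by the following rules.
   - **(G1)** Suppose $z=\langle p,j\rangle$, $u=a$, and either $j\ge2$ or $y\ne h(p)$. The next state is $\langle p,j+1\rangle$ if $j<c_p$, and $\ell(s_{p,c_p}a^{c_p})$ if $j=c_p$.
   - **(G2)** Suppose $z=\langle p,j\rangle$, $u=b$ and $j\ge2$. The next state is $\ell(s_{p,j-1}a^{j-1}b)$.
   - **(G3)** In all other cases, the next state is $\ell(e(z,y)u)$.

All labels in these rules are defined, because $R$ is closed under inputs. Rule (G3) simulates the BCN. Rules (G1) and (G2) let the input select one of the possible true states after an error has been noticed.

**Proposition 4.1.** *The estimator returned by Algorithm 1 has a locking word of length at most $(N|Z|)^2$, and*
$$|Z|\le k+\sum_{i=1}^{\sigma}\bigl(|R_{h(x_ib)}|-1\bigr).\tag{4.1}$$

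*Proof.* We have $|Z|=k+|\mathcal P|$. In step 2, each choice of $i$ and $x$ adds at most one pair, and $x=x_ib$ adds none. This proves (4.1).

Put $\Delta=\{(x,\ell(x)):x\in R\}$. If $z=\ell(x)$ and $y=h(x)$, then neither (G1) nor (G2) applies. Therefore
$$e(\ell(x),h(x))=x,\qquad g(\ell(x),u,h(x))=\ell(xu)\qquad(x\in R,\ u\in U).\tag{4.2}$$
Thus $\Delta$ is closed under inputs, and the estimate is correct on $\Delta$. By Lemma 2.4, it remains to reach $\Delta$ from an arbitrary joint state. We do so in three steps.

*Step 1: reaching a base state.* Drive the BCN to one of the states $x_i$, and then apply $b$. The BCN is now at $x_ib$. Under input $b$, only (G2) or (G3) can apply, so the estimator state $z$ is now a label. In particular, $z$ is not of the form $\langle p,j\rangle$ with $j\ge2$. Put
$$x=e(z,h(x_ib))\in R_{h(x_ib)}.$$

*Step 2: exposing the error.* Start applying $w$. Its first letter is $b$, so (G3) applies and the estimator moves to $\ell(x\,w|_1)$. By (4.2) and induction, its state after $t\ge1$ letters is $\ell(x\,w|_t)$, provided that the outputs from $x$ and $x_ib$ have agreed at all times before $t$.

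If these outputs agree at all times in $[0,|w|]$, then $xw=x_ibw$ because $w$ is homing. In that case we have reached $\Delta$. Otherwise stop at their first disagreement, which occurs at some time $t\ge1$. By steps 2–4 of Algorithm 1, the joint state is then
$$(s_{p,j},\langle p,1\rangle)$$
for some $p\in P$ and $j\in[1,c_p]$, and $h(s_{p,j})\ne h(p)$.

*Step 3: repairing the error.* Suppose first that $j<c_p$, and apply $a^jb$. Rule (G1) applies to the first $a$ because the output differs from $h(p)$. It applies to each later $a$ because the second index is then at least $2$. After $a^j$, the estimator is at $\langle p,j+1\rangle$. Rule (G2) then takes it to $\ell(s_{p,j}a^jb)$, which is the label of the true state.

If $j=c_p$, apply $a^{c_p}$ instead. Rule (G1) applies throughout and ends at $\ell(s_{p,c_p}a^{c_p})$, again the label of the true state. In both cases we have reached $\Delta$. ∎

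We can now state the main theorem.

**Theorem 4.2.** *Let $r^*$ be the minimal order of an observer of a reconstructible BCN with at least one input node. Then*
$$\nu\le r^*\le\min\{n+1,\ \nu+\lceil\log_2(\sigma+1)\rceil\}.$$
*If some state is reachable from all states, then*
$$\nu\le r^*\le\min\{n,\ \nu+1\}.\tag{4.3}$$
*In the latter case, an observer satisfying the upper bound and a locking word for it can be computed in time polynomial in $N$ and $M$.*

*In particular, if the BCN is controllable and its outputs are $q$ of its state nodes, then $r^*\in\{n-q,\ n-q+1\}$.*

*Proof.* The lower bound is Proposition 3.1, and the bound $n+1$ is Corollary 3.3. By (4.1), Algorithm 1 gives $|Z|\le(\sigma+1)k$. This proves the first assertion, and also the bound $\nu+1$ when $\sigma=1$.

Let $\sigma=1$. Every state of $R$ has a predecessor in $R$. We may therefore choose $x_1$ and $b$ so that $x_1b$ belongs to a smallest nonempty set $R_y$, and then choose any $a\ne b$. If $h$ is constant on $R$, then $\mathcal P=\emptyset$ and $|Z|=k\le N$. Otherwise, (4.1) bounds $|Z|$ by the total size of two different sets $R_y$, so again $|Z|\le N$. This proves (4.3). Algorithm 1 and the construction in Lemma 2.4 take polynomial time.

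In the last assertion, $R=X$ and $k=2^{n-q}$. ∎

### 4.2. The extra node cannot be removed

Order $n-q$ is sometimes enough. For example, take a shift register fed by the input, and measure its first $q$ nodes. A copy of the remaining nodes is an observer. The next example shows that the other value also occurs.

**Example 4.3.** Let $1\le q\le n-2$. Write a state as $(v,y)$, where $v\in V=\mathcal D^{n-q}$ and $y\in\mathcal D^q$ is the output. Addition in $V$ is modulo $2$. Put $y^0=(0,\dots,0)$ and $y^1=(1,0,\dots,0)$.

Take $m=\lceil\log_2n\rceil$. For each state node other than the first output node $y_1$, let one input flip that node. Let another input $c$ exchange the states $(0,y^0)$ and $(0,y^1)$ and fix all other states. Any remaining inputs act as the identity.

The flips connect all states with the same value of $y_1$, and $c$ connects the two values. Hence the BCN is controllable. Given two different states with the same output, flips move the first to $(0,y^0)$ or $(0,y^1)$, and then $c$ separates their outputs. By Proposition 2.2, the BCN is reconstructible.

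*We claim that it has no observer of order at most $n-q$.* Suppose that it has one. By Proposition 3.1, each map $e(\cdot,y)$ is a bijection from $Z$ onto $h^{-1}(y)$. Define $\ell(x)$ by $e(\ell(x),h(x))=x$. Every pair $(x,u)$ is almost surely used after convergence, so
$$g(\ell(x),u,h(x))=\ell(xu)$$
for all $x$ and $u$. Consequently, at every time, $\hat x(t+1)$ is the state that has output $y(t+1)$ and the same label as $\hat x(t)u(t)$.

Define a permutation $\varphi$ of $V$ by $\ell(v,y^0)=\ell(\varphi(v),y^1)$, and put $\alpha=\varphi^{-1}(0)$ and $\beta=\varphi(0)$. For a true state $(v,y)$ and an estimate $(\hat v,y)$, let $\xi=v+\hat v$ be the error. Consider the condition
$$\xi\notin\{0,\alpha\}\ \text{ if } y_1=0,\qquad \xi\notin\{0,\beta\}\ \text{ if } y_1=1.\tag{4.4}$$

Inputs other than $c$ preserve $\xi$ and $y_1$. Under (4.4), input $c$ changes something only when $y\in\{y^0,y^1\}$ and exactly one of $v,\hat v$ is zero. For $y=y^0$ there are two cases.

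- If $\hat v=0$, the true state stays fixed and the new estimate is $(\alpha,y^0)$. The new error is $\xi+\alpha\notin\{0,\alpha\}$.
- If $v=0$, the new true state is $(0,y^1)$ and the new estimate is $(\varphi(\xi),y^1)$. The new error is $\varphi(\xi)\notin\{\varphi(0),\varphi(\alpha)\}=\{\beta,0\}$.

The case $y=y^1$ is symmetric, with $\varphi^{-1}$ in place of $\varphi$. Hence every input preserves (4.4).

Since $|V|\ge4$, whatever the initial observer state is, some initial state $(v,y^0)$ satisfies (4.4). From that state the estimate is wrong at all times, under every input sequence. This contradiction proves the claim, so $r^*=n-q+1$.

## 5. How the convergence time depends on the order

An observer that stores all candidate states has $\mathbb E\,\tau\le2T$. The bound in Theorem 3.2 is larger by about the factor by which the number of candidates has been reduced. We show that, up to polynomial factors in $n$, no other use of the memory does better in the worst case.

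**Theorem 5.1.** *For every $n\ge20$, there is a reconstructible BCN with $n$ state nodes, two input nodes, one output node and homing time $T\ge n$, with the following property. If $1\le r\le2^{n-14}/n$, then every estimator of order at most $r$ satisfies*
$$\mathbb E\,\tau\ge\frac{2^{n-20}}{n^2r}\,T$$
*under random inputs, for some initial state. This holds even if $g$ and $e$ may depend on time and on random bits independent of the inputs.*

*Proof.* Let $L$ be the power of two with $4n\le L<8n$, and put $K=2^n/(4L)$. The state is
$$(c,v,\rho,y)\in\mathbb Z_K\times\mathcal D\times\mathbb Z_L\times\mathcal D,$$
which uses exactly $n$ nodes. The output is $y$, and the input is $(u_1,u_2)$. With $+$ marking the next state, put
$$c^+=c+1,\qquad
v^+=\begin{cases}u_1,&c=0,\\ v,&\text{otherwise},\end{cases}$$
$$\rho^+=\begin{cases}\rho+1,&u_2=1,\\0,&\text{otherwise},\end{cases}\qquad
y^+=\begin{cases}v^+,&u_2=1\text{ and }\rho=L-1,\\0,&\text{otherwise}.\end{cases}$$

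Call $t+1$ a *reading time* if $u_2(t)=1$ and $\rho(t)=L-1$. Starting from $\rho(0)=0$, let $t_1<t_2<\cdots$ be the reading times, and put $t_0=0$. These times depend only on $u_2$. The gaps $t_j-t_{j-1}$ are independent copies of the waiting time for $L$ consecutive ones, whose mean is $\mu=2^{L+1}-2$. A gap is *long* if it is at least $K$. By a union bound, a gap fails to be long with probability at most $K2^{-L}\le2^{-3n}$.

For a long $j$th gap and $\theta\in\mathbb Z_K$, put $A_j(\theta)=u_1(t)$, where $t$ is the unique element of $[t_j-K,t_j-1]$ with $\theta+t\equiv0\pmod K$. Given $u_2$, these are independent fair bits, and
$$y(t_j)=A_j(c(0)).\tag{5.1}$$

*Step 1: the homing time.* After the first input with $u_2=0$, all trajectories have $\rho=0$. Consider the next $2n$ gaps. If they are all long, trajectories with equal counters $c$ end in the same state. By (5.1), two given different counters produce the same $2n$ readings with probability $2^{-2n}$.

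Thus the input up to the last of these readings fails to be homing with probability at most $2n2^{-3n}+K^22^{-2n}<1/4$. Its expected length is $2+2n\mu\le3n\mu$. Markov's inequality now shows that the BCN is reconstructible and
$$T\le12n\mu.\tag{5.2}$$
Two states with $\rho=y=0$ and different counters never merge, and have equal outputs before time $L$. Hence $T\ge L\ge n$.

*Step 2: the information retained before a reading.* Start the BCN at $(\theta,0,0,0)$. We shall bound the average of $\mathbb E\,\tau$ over $\theta$, so we may fix any random bits used by the estimator. Put $J=\lfloor K/(320r)\rfloor$. Since $K>2^n/(32n)$, the assumption on $r$ gives $J\ge1$, and hence $J\ge K/(640r)$. Fix a sequence $u_2$ whose first $J$ gaps are long.

Let $\mathbb P_\theta$ be the distribution of the record
$$z(t_1),\,y(t_1),\,\dots,\,z(t_J),\,y(t_J).$$
Let $\mathbb P_*$ refer to the modified experiment in which each $y(t_j)$ is replaced by an independent fair bit. Write $\Pi_j$ for the part of the record that precedes $z(t_j)$.

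All outputs between readings are zero. Therefore $z(t_j)$ is a function of $\Pi_j$ and the fresh bits $u_1$ of the $j$th gap, and this function is the same in all the experiments. Put
$$\varepsilon_j(\theta)=\mathbb E_*\bigl[(-1)^{A_j(\theta)}\mid\Pi_j,\,z(t_j)\bigr].$$
By (5.1), the density of $\mathbb P_\theta$ with respect to $\mathbb P_*$ on records is
$$\prod_{j=1}^J\bigl(1+(-1)^{y(t_j)}\varepsilon_j(\theta)\bigr).\tag{5.3}$$

Given $\Pi_j$, the $K$ bits of $A_j$ are independent and fair. Let $I$ denote mutual information in bits under $\mathbb P_*$. Pinsker's inequality, followed by subadditivity of entropy, gives
$$\frac12\sum_\theta\mathbb E_*\,\varepsilon_j(\theta)^2
\le\sum_\theta I\bigl(A_j(\theta);z(t_j)\mid\Pi_j\bigr)
\le I\bigl(A_j;z(t_j)\mid\Pi_j\bigr)\le r.\tag{5.4}$$

*Step 3: the probability of an error.* Let $F_\theta$ be the event that $\sum_{j\le J}\varepsilon_j(\theta)^2\le1/20$ and the estimated counter at time $t_J$ differs from $\theta+t_J$ in $\mathbb Z_K$. Each record gives the correct counter for exactly one $\theta$. By (5.4) and Markov's inequality,
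$$\frac1K\sum_\theta\mathbb P_*(F_\theta)\ge1-\frac{40rJ}{K}-\frac1K\ge\frac34.\tag{5.5}$$

Fix $\theta$. Put $\eta_j=\varepsilon_j(\theta)$ if $\sum_{i\le j}\varepsilon_i(\theta)^2\le1/20$, and $\eta_j=0$ otherwise. Let
$$\Lambda=\prod_{j=1}^J\bigl(1+(-1)^{y(t_j)}\eta_j\bigr).$$
The number $\eta_j$ is determined before the fair bit $y(t_j)$ is drawn. Successive conditioning therefore gives
$$\mathbb E_*\Lambda=1,\qquad
\mathbb E_*\Bigl[\Lambda^2\Big/\prod_j(1+\eta_j^2)\Bigr]=1.$$
Since $\sum_j\eta_j^2\le1/20$, we have $\mathbb E_*\Lambda^2\le\exp(1/20)$. Hence
$$\mathbb E_*|\Lambda-1|\le\sqrt{\exp(1/20)-1}<1/4.$$
On $F_\theta$, the density (5.3) equals $\Lambda$. It follows that $\mathbb P_\theta(F_\theta)\ge\mathbb P_*(F_\theta)-1/4$. By (5.5), the estimate at time $t_J$ is wrong with probability at least $1/2$, on average over $\theta$. In that event $\tau>t_J$.

*Step 4: the convergence time.* The first $J$ gaps are all long with probability at least $1-J2^{-3n}\ge1/2$. Conditioning a gap on being long does not decrease its mean. Thus the average of $\mathbb E\,\tau$ over $\theta$ is at least $J\mu/4$. By (5.2),
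$$\frac{J\mu}{4}\ge\frac{KT}{640\cdot48\,nr}\ge\frac{2^nT}{983040\,n^2r}\ge\frac{2^{n-20}}{n^2r}\,T.$$
Some $\theta$ attains at least the average. ∎

Define the *slowdown* of an observer as $\max_{x(0)}\mathbb E\,\tau/T$.

**Corollary 5.2.** *Let $r$ be an integer with $n+1\le r\le2^{n-14}/n$. Every reconstructible BCN with $n$ state nodes and $T\ge n$ has an observer of order at most $r$ with slowdown at most $8n2^n/r$. For some such BCN, every observer of order at most $r$ has slowdown at least $2^{n-20}/(n^2r)$.*

*Proof.* Let $s$ be the largest power of two with $sn+1\le r$. Then $r/(2n)\le s\le N$, and $2T+n+1\le4T$. The first assertion follows from Theorem 3.2. The range of $r$ forces $n\ge20$, so the second follows from Theorem 5.1. ∎

If $T<n$, the same proof gives the upper bound with an additional factor $O(n)$.

## 6. Concluding remarks

We showed that the weighted pair graph criterion of [2] is exactly the condition for the existence of an observer under random inputs. When some state is reachable from all states, the minimal order is within one node of the counting bound $\nu$, and that node can be necessary. We also determined the worst-case relation between order and convergence time up to polynomial factors in $n$, in the range of Corollary 5.2.

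Three questions remain open. The first is whether the dependence on the number of terminal components in Theorem 4.2 is necessary. The second concerns speed: Algorithm 1 gives a locking word of length polynomial in $N$, but we have not shown that order $\nu+1$ is compatible with an expected convergence time polynomial in $N$ and $T$. The third is whether a full-order observer can always be taken to be a copy of the BCN that is corrected only when its predicted output is wrong.
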